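\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Removing Even One Constraint of a Multiparametric Quadratic Program Can Take Exponentially Many Convex Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A redundant constraint of a multiparametric quadratic program (mp-QP) can be removed in advance by testing whether the parameter vector lies in a convex set derived from a solved instance. This work studies how far any rule built from such convex tests can be improved. We ask only that one constraint be removed at every feasible parameter vector. For $n_z\ge3$ decision variables, $n_c>n_z$ constraints and unrestricted parameter dimension, we show that this takes at least $\lfloor n_c/(n_z-2)\rfloor^{n_z-2}/(n_z-1)$ tests in the worst case, and that $2(n_z+1)n_c^{n_z-1}$ tests always suffice. For fixed $n_z$, the two bounds differ by a factor of order $n_c$. For $n_z=2$, the exact order is $n_c$. Then, we turn to a scalar parameter. For all $L\ge1$ and $m\ge3$, we construct an mp-QP with $4L+4$ variables, $2L(m+1)+4$ constraints, identity Hessian, global Lipschitz constant one and linearly independent active constraints, in which every constraint is needed in each of $m^L$ equal subintervals of $[0,1]$. On this problem, convex tests around $q$ solved instances remove nothing outside a fraction $3q/m^L$ of that interval.
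\end{abstract}

\section{Introduction}

This work concerns the limits of constraint removal for the strictly convex multiparametric quadratic program (mp-QP), which underlies linear model predictive control (MPC) \cite{bemporad}. Let $n_z$ and $n_c$ be the numbers of its decision variables and inequality constraints. At most $n_z$ constraints are needed to determine the optimal solution of an instance, and a solver benefits if some of the others are discarded beforehand.

Several methods do this without changing the solution. They use precomputed regions of activity \cite{jost}, or reachability and optimality properties of the MPC problem \cite{nouwens}. Safe screening in machine learning has the same aim \cite{elghaoui}. Hou and You \cite{hou} learn from solved instances. With a global Lipschitz constant (GLC), each solved instance provides, for each of its inactive constraints, a convex set of parameter vectors on which that constraint is redundant. They bound the number of remaining constraints in terms of the distance to a solved instance. Thus, offline computation can be traded for online computation, with implicit MPC at one end and explicit MPC, which has $O(n_c^{n_z})$ regions, at the other.

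Their rule is conservative, and one can try smaller constants, other norms or better placed offline instances. This raises the question of {\em how cheap the tradeoff can be made}. In particular, one may hope that removing a few constraints is far cheaper than finding the active set.

We show that this hope fails in the worst case, even for a single constraint. By a {\em test} we mean any convex set of parameter vectors on which a specified constraint is redundant. We place no limit on the cost of finding or evaluating it. For $n_c>n_z\ge3$, we construct an mp-QP with $n_c+n_z$ parameters on which at least
\[
\frac{1}{n_z-1}\left\lfloor\frac{n_c}{n_z-2}\right\rfloor^{n_z-2}
\]
tests are required to remove something at every parameter vector. This number is exponential in $n_z$ once $n_c\ge2n_z$. Conversely, $2(n_z+1)n_c^{n_z-1}$ tests suffice for every mp-QP with $n_c>n_z$. For fixed $n_z\ge3$, the worst-case number is therefore determined up to a factor of order $n_c$, a gap that we do not close. For $n_z=2$, we prove that the upper bound has the right order.

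Since MPC often has few parameters, we then treat a scalar parameter. For every $n_z\ge8$ divisible by four and infinitely many $n_c$, we construct a problem in which {\em every} constraint is needed in each of $\Theta(n_c^{n_z/4-1})$ equal subintervals of $[0,1]$. The problem is a Euclidean projection onto a fixed polyhedron, so one is a GLC, and it satisfies the linear independence constraint qualification (LICQ) assumed in \cite{hou}. On it, convex tests around a solved instance help in at most three subintervals.

Large explicit solutions are not a new phenomenon. Deformed products give parametric linear programs with $\Theta(n_c^{\lfloor n_z/2\rfloor})$ breakpoints \cite{amenta}, and regularization paths can be exponentially long \cite{gartner,mairal}. Black and Xue \cite{black} have recently made a whole family of parametric paths on one polytope exponentially long. These results count changes of the active set, and such counts give no lower bound for our problem. Indeed, adding one constraint that is never active leaves the paths unchanged and makes one test sufficient. Our examples must make all constraints hard to remove at the same parameter vectors. In another direction, Li, Liu and You \cite{li} prove that computing the Lipschitz constant of an mp-QP is APX-hard. Our bounds hold even when all offline computation is free. To our knowledge, they are the first lower bounds on the number of convex tests needed to remove a single constraint.

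The paper proceeds as follows. Section \ref{sec:problem} defines tests and states our objective. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:scalar} treats a scalar parameter, and Section \ref{sec:conclusion} concludes.

\textbf{Notation.} We write $\N_{[a,b]}$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean norm. For a matrix or vector $G$, $G_j$ is its $j$-th row and $G_{\mathbb K}$ consists of the rows indexed by $\mathbb K$. Tuples denote column vectors, $\mathbf 1$ is the all-ones vector, and $e_2=(0,1)$. The symbol $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. In orders of growth in $n_c$, the dimension $n_z$ is fixed.

\section{Problem formulation and our objective}\label{sec:problem}
In this section, we describe the class of removal rules and the quantity to be bounded. Consider
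\begin{equation}\label{qp}
\begin{aligned}
\text{QP}(x):\ \min_z\ & V(z)=\tfrac12z^THz+x^TFz,\\
\text{s.t.}\ & z\in\mathcal Z(x)=\{z\in\R^{n_z}\mid Gz\le Sx+w\},
\end{aligned}
\end{equation}
where $x\in\R^{n_x}$, $H$ is positive definite, and $G$ has $n_c>n_z$ rows, all nonzero. Let $\mathcal X$ be the convex set of all $x$ with $\mathcal Z(x)\neq\emptyset$, and let $z^*(x)$ be the optimal solution.

Following \cite{hou}, a number $\kappa$ is a GLC if the optimal solution is $\kappa$-Lipschitz in $x$ whichever subset of the constraints is kept. LICQ holds at $x$ if the rows of $G$ that are active at $z^*(x)$ are linearly independent.

\begin{definition}[Redundant and essential constraints]
Constraint $j$ is redundant at $x\in\mathcal X$ if $z^*(x)$ remains optimal after its deletion. Otherwise, it is essential at $x$.
\end{definition}

If deleting several constraints preserves $z^*(x)$, then each of them is redundant. Hence, no reliable rule removes an essential constraint.

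\begin{definition}[Test]
A test is a pair $(j,\mathcal C)$, where $\mathcal C\subseteq\mathcal X$ is convex and constraint $j$ is redundant at every point of $\mathcal C$. The test fires at $x$ if $x\in\mathcal C$.
\end{definition}

\begin{example}\label{ex:tests}
Let constraint $j$ be inactive in a solved QP($\widehat x$). By \cite[Theorem 1]{hou}, it is redundant at every $x\in\mathcal X$ with
\begin{equation}\label{hou}
\kappa\|G_j\|\,\|x-\widehat x\|\le w_j+S_jx-G_jz^*(\widehat x).
\end{equation}
This inequality is convex in $x$, so it defines a test, and the test fires at $\widehat x$. Algorithms 1--3 of \cite{hou} and their offline variants remove a constraint only when such a test fires.

More generally, any enclosure of $z^*(x)$ in a ball of a fixed norm, with center affine in $x$ and radius convex in $x$, gives one test per constraint, namely that the ball lies in the corresponding open half-space. A table that lists redundant constraints on convex cells, such as Voronoi cells or the regions of explicit MPC, also consists of tests.
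\end{example}

Our objective is to bound the smallest number $T(n_c,n_z)$ with the following property. For every mp-QP \eqref{qp} of these dimensions, with any $n_x$, there are at most $T(n_c,n_z)$ tests such that at least one fires at each $x\in\mathcal X$.

We shall recognize essential constraints from the Karush--Kuhn--Tucker (KKT) conditions.

\begin{lemma}\label{lem:ess}
If LICQ holds at $x$, every constraint with a positive multiplier is essential at $x$.
\end{lemma}
\begin{pf}
If $j$ were redundant, the KKT conditions of the problem without $j$ would give a multiplier vector for QP($x$) with $\lambda_j=0$. Under LICQ, the multiplier vector is unique.
\end{pf}

\section{A lower bound for removing one constraint}\label{sec:lower}
In this section, we construct an mp-QP and a large set of parameter vectors such that no test fires at more than $n_z-1$ of them. Bounding a convex cover through points that cannot share a convex set is a classical device; see \cite{matousek}. Here the same points must work against every constraint.

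\subsection{The mp-QP and its hard parameter vectors}
Let $n_z\ge3$ and $L=n_z-2$. Split $\N_{[1,n_c]}$ into consecutive blocks $\mathbb J_1,\ldots,\mathbb J_L$, in increasing order, each with at least $\lfloor n_c/L\rfloor$ elements. For a large $\omega$, let
\[
a_j=\omega^\ell\,(j,j^2)\in\R^2,\qquad j\in\mathbb J_\ell .
\]
The decision vector is $z=(y,v)\in\R^L\times\R^2$, the parameter vector is $x=(b,c)\in\R^{n_c}\times\R^{n_z}$, and the mp-QP is
\begin{equation}\label{hard}
\begin{aligned}
\min_z\ &\tfrac12\|z\|^2-c^Tz,\\
\text{s.t.}\ &y_\ell+a_j^Tv\le b_j,\quad j\in\mathbb J_\ell,\ \ell\in\N_{[1,L]}.
\end{aligned}
\end{equation}
It has the form \eqref{qp} and is feasible for all $x$.

A {\em state} is a tuple $\pi\in\mathbb J_1\times\cdots\times\mathbb J_L$, i.e., a choice of one constraint per block. Let $g(\pi)=\sum_\ell a_{\pi_\ell}$. For a large $M$, define $x^\pi=(b^\pi,c^\pi)$ by
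\begin{equation}\label{points}
\begin{aligned}
b^\pi_j&=\|a_j-a_{\pi_\ell}\|,\quad j\in\mathbb J_\ell,\\
c^\pi&=\big(M\mathbf 1,\ Mg(\pi)-\sqrt M\,e_2\big).
\end{aligned}
\end{equation}

The idea is as follows. At $b^\pi$, the constraints of $\pi$ define a two-dimensional face on which every other constraint forms an edge. The terms of order $M$ hold the solution on this face, and the term of order $\sqrt M$ pushes it along the face. A small admixture of two suitable other states cancels this push and can steer the solution to any edge, while it hardly changes $b$.

\subsection{Three states make every constraint essential}
Call three states $(\pi^-,\pi,\pi^+)$ a {\em cup} if the vectors $u^\pm=g(\pi^\pm)-g(\pi)$ form a basis of $\R^2$ in which both coordinates of $e_2$ are positive. The next lemma uses the idea behind the point sets without long concave chains of Erd\H{o}s and Szekeres \cite{erdos}.

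\begin{lemma}\label{lem:cup}
If $\omega$ is large enough, then $g$ is injective and any $L+2$ distinct states include a cup.
\end{lemma}
\begin{pf}
The {\em level} of two distinct states $\pi,\pi'$ is the largest $\ell$ with $\pi_\ell\ne\pi'_\ell$. Write $\pi\prec\pi'$ if $\pi_\ell<\pi'_\ell$ at this level. This is a lexicographic order, and for $\pi\prec\pi'$,
\[
g(\pi')-g(\pi)=\omega^\ell(\pi'_\ell-\pi_\ell)\,(1,\pi_\ell+\pi'_\ell)+O(\omega^{\ell-1}).
\]
Thus, for large $\omega$, every such difference has the form $\alpha\,(1,s)$ with $\alpha>0$ and $|s-\pi_\ell-\pi'_\ell|<1/2$. In particular, $g$ is injective.

Sort the $L+2$ states. The levels of the $L+1$ consecutive pairs cannot be strictly decreasing. Hence, there are consecutive states $\pi^-\prec\pi\prec\pi^+$ whose two levels satisfy $\ell\le k$. We have $\pi^-_\ell+\pi_\ell<\pi_k+\pi^+_k$. If $\ell<k$, this follows from the order of the blocks, and if $\ell=k$, from $\pi^-_\ell<\pi^+_\ell$.

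Therefore, $u^-=-\alpha^-(1,s^-)$ and $u^+=\alpha^+(1,s^+)$ with $\alpha^\pm>0$ and $s^-<s^+$. These vectors are independent, and $u^-/\alpha^-+u^+/\alpha^+=(s^+-s^-)e_2$.
\end{pf}

Fix such an $\omega$.

\begin{lemma}\label{lem:hull}
If $M$ is large enough, then for every cup $(\pi^-,\pi,\pi^+)$, every constraint of \eqref{hard} is essential at some point of the convex hull of $x^{\pi^-}$, $x^\pi$ and $x^{\pi^+}$.
\end{lemma}
\begin{pf}
For $i\in\mathbb J_\ell$, let $\nu_i=a_i-a_{\pi_\ell}$. If $i\ne\pi_\ell$, then $\nu_i$ is a nonzero multiple of $(1,i+\pi_\ell)$. The numbers $i+\pi_\ell$ are distinct, both within a block and across blocks. Thus, no two of the nonzero vectors $\nu_i$ are parallel.

Fix any $j\notin\{\pi_1,\ldots,\pi_L\}$ and let $\mathbb K=\{\pi_1,\ldots,\pi_L,j\}$. These sets $\mathbb K$ cover $\N_{[1,n_c]}$, so it suffices to find a point of the hull at which all of $\mathbb K$ is essential. The rows of $G_{\mathbb K}$ are independent because $\nu_j\neq0$.

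{\em Step 1: a KKT point for $b^\pi$.} Define $z=(y,v)$ by
\[
v=\nu_j/\|\nu_j\|,\qquad y_\ell=-a_{\pi_\ell}^Tv .
\]
For $b=b^\pi$, constraint $i$ reads $\nu_i^Tv\le\|\nu_i\|$. It is tight for $i\in\mathbb K$, and strict otherwise by the Cauchy--Schwarz inequality. Set
\[
\lambda_j=1,\qquad\lambda_{\pi_\ell}=M-y_\ell-[j\in\mathbb J_\ell].
\]
Then,
\[
\bar c:=z+G_{\mathbb K}^T\lambda_{\mathbb K}=\big(M\mathbf 1,\ Mg(\pi)+r\big),
\]
where $r=v+\nu_j-\sum_\ell y_\ell a_{\pi_\ell}$. Neither $z$ nor $r$ depends on $M$.

{\em Step 2: a point of the hull with $c=\bar c$.} Define $t^\pm$ by
\[
t^-u^-+t^+u^+=M^{-1/2}e_2+M^{-1}r .
\]
By the definition of a cup, both $t^\pm$ are positive for large $M$, and they are $O(M^{-1/2})$. Thus,
\[
x=(1-t^--t^+)x^\pi+t^-x^{\pi^-}+t^+x^{\pi^+}
\]
lies in the hull. By \eqref{points}, $x=(b^\pi+\Delta,\bar c)$ with $\Delta=O(M^{-1/2})$.

{\em Step 3: correction for $\Delta$.} Let $\xi=(G_{\mathbb K}G_{\mathbb K}^T)^{-1}\Delta_{\mathbb K}$, and replace $z$ by $z+G_{\mathbb K}^T\xi$ and $\lambda_{\mathbb K}$ by $\lambda_{\mathbb K}-\xi$. The stationarity condition $\bar c=z+G_{\mathbb K}^T\lambda_{\mathbb K}$ is preserved, and the constraints in $\mathbb K$ are tight for $b^\pi+\Delta$. Since $\xi=O(M^{-1/2})$, for large $M$ the other constraints stay strict and the multipliers stay positive. By Lemma \ref{lem:ess}, all of $\mathbb K$ is essential at $x$.

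There are finitely many cups and indices $j$, so one $M$ serves for all of them.
\end{pf}

\subsection{The number of tests and of solved instances}
By Lemma \ref{lem:hull}, no test fires at all three points of a cup. By Lemma \ref{lem:cup}, a test therefore fires at no more than $L+1$ of the distinct points $x^\pi$. This proves our first main result.

\begin{theorem}\label{thm:lower}
Let $n_c>n_z\ge3$. The mp-QP \eqref{hard}, which has $H=I$ and $n_x=n_c+n_z$, admits a set of at least $\lfloor n_c/(n_z-2)\rfloor^{n_z-2}$ parameter vectors such that every test fires at no more than $n_z-1$ of them. Consequently,
\[
T(n_c,n_z)\ge\frac1{n_z-1}\left\lfloor\frac{n_c}{n_z-2}\right\rfloor^{n_z-2}.
\]
\end{theorem}

\begin{coro}\label{cor:instances}
Suppose that a rule removes constraints of \eqref{hard} only by tests, and derives at most one test per constraint from each of $q$ solved instances. However the instances and tests are chosen, the rule keeps all $n_c$ constraints at all but at most $qn_c(n_z-1)$ of these parameter vectors.
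\end{coro}

\begin{remark}\label{rem:limits}
The example uses many parameters, and its hard parameter vectors form a finite set. Moreover, LICQ holds outside a finite union of hyperplanes, but not everywhere. Section \ref{sec:scalar} removes these three restrictions at the price of a smaller exponent.
\end{remark}

\section{An upper bound for every mp-QP}\label{sec:upper}
In this section, we show that the exponent of Theorem \ref{thm:lower} cannot be raised by more than one. The explicit solution gives $O(n_c^{n_z})$ tests. To save a factor of $n_c$, we tilt the cost toward one constraint until some multiplier vanishes. Deciding the fate of a constraint from a lower-dimensional piece of information is in the spirit of Megiddo's prune-and-search method \cite{megiddo}.

For $\mathbb B\subseteq\N_{[1,n_c]}$ and $j\notin\mathbb B$, let $\mathcal C(\mathbb B,j)$ be the set of all $x$ for which there exist $z\in\mathcal Z(x)$, $\lambda\ge0$ and $\mu\ge0$ with
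\begin{equation}\label{tilt}
G_{\mathbb B}z=S_{\mathbb B}x+w_{\mathbb B},\qquad Hz+F^Tx+G_{\mathbb B}^T\lambda=\mu G_j^T .
\end{equation}

\begin{lemma}\label{lem:tilt}
The pair $(j,\mathcal C(\mathbb B,j))$ is a test.
\end{lemma}
\begin{pf}
The set is a projection of a polyhedron and hence convex. Take $x,z,\mu$ as in \eqref{tilt}. Let $\mathcal Z'$ be the feasible set without constraint $j$, and let $z'$ minimize $V$ over $\mathcal Z'$. By the KKT conditions, $z$ minimizes $\zeta\mapsto V(\zeta)-\mu G_j\zeta$ over $\mathcal Z'$. If $\mu=0$, then $z'=z$. If $\mu>0$, then
\[
\mu G_j(z-z')\ge V(z)-V(z')\ge0 .
\]
In both cases, $G_jz'\le G_jz\le S_jx+w_j$. Thus, $z'=z^*(x)$ and $j$ is redundant.
\end{pf}

\begin{theorem}\label{thm:upper}
For all $n_c>n_z\ge1$,
\[
T(n_c,n_z)\le2(n_z+1)\sum_{i=0}^{n_z-1}\binom{n_c-1}{i}\le2(n_z+1)\,n_c^{n_z-1}.
\]
\end{theorem}
\begin{pf}
Suppose that one row of $G$ is a positive multiple of another. Then one of the two constraints implies the other, according to the sign of an affine function of $x$, and two tests suffice. We exclude this case from now on.

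We first find a nonempty index set $\mathbb J$ with $|\mathbb J|\le n_z+1$ and the following property: if $\mathbb K$ is disjoint from $\mathbb J$ and $G_{\mathbb K}$ has independent rows, then some row $G_j$ with $j\in\mathbb J$ lies outside the cone generated by those rows.

If $0$ is in the convex hull of the rows of $G$, Carath\'eodory's theorem gives at most $n_z+1$ rows with $0$ in their convex hull. They are nonzero, so no pointed cone contains all of them, and we take their indices as $\mathbb J$. Otherwise, the rows of $G$ generate a pointed cone, and some row $G_j$ spans an extreme ray of it. No other row lies on this ray, so $G_j$ is outside the cone of the other rows, and we take $\mathbb J=\{j\}$.

For each $j\in\mathbb J$ and each $\mathbb B\not\ni j$ with $|\mathbb B|\le n_z-1$, we use the two tests
\[
\big(j,\mathcal C(\mathbb B,j)\big)\quad\text{and}\quad\big(i,\mathcal C(\mathbb B\cup\{j\},i)\big),
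\]
where $i$ is one fixed index outside $\mathbb B\cup\{j\}$. Their number is at most the stated sum bound.

Let $x\in\mathcal X$. By Carath\'eodory's theorem for cones, there are a set $\mathbb K$ of active constraints with independent rows and a vector $\lambda\ge0$ such that $Hz^*(x)+F^Tx+G_{\mathbb K}^T\lambda=0$. If $\mathbb K$ meets $\mathbb J$, a test of the second kind fires with $\mu=0$. If $\mathbb K$ misses $\mathbb J$ and $|\mathbb K|<n_z$, a test of the first kind fires with $\mu=0$.

In the remaining case, $G_{\mathbb K}$ is invertible, and for some $j\in\mathbb J$ we have $G_j^T=G_{\mathbb K}^T\beta$ where $\beta$ has a negative entry. Take the largest $\mu\ge0$ with $\lambda+\mu\beta\ge0$. The support $\mathbb B$ of $\lambda+\mu\beta$ has fewer than $n_z$ elements, and
\[
Hz^*(x)+F^Tx+G_{\mathbb K}^T(\lambda+\mu\beta)=\mu G_j^T .
\]
Hence, $x\in\mathcal C(\mathbb B,j)$.
\end{pf}

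For two decision variables, this bound has the right order.

\begin{theorem}\label{thm:two}
For all $n_c\ge3$, $\;n_c/2\le T(n_c,2)\le6n_c$.
\end{theorem}
\begin{pf}
See Appendix \ref{app:two}.
\end{pf}

\section{Extension to a scalar parameter}\label{sec:scalar}
In this section, we construct a solution path that visits all constraints again and again. First, we describe the feasible set. Then, we state the result and its consequences for learning from solved instances.

\subsection{The feasible set}
Fix integers $L\ge1$ and $m\ge3$. We use three fixed maps.
\begin{itemize}
\item The sawtooth $\varphi(t)=m\cdot\mathrm{dist}(t,2\mathbb Z)$ maps each interval $[k,k+1]$, $k\in\mathbb Z$, affinely onto $[0,m]$.
\item The map $f:[0,3]\to\R^2$ is affine between consecutive integers and runs once around a triangle with the origin in its interior.
\item Let $u_1,\ldots,u_L\in\R^2$ be pairwise nonparallel unit vectors, and let $u_\ell^\perp$ be a unit vector orthogonal to $u_\ell$. For a small $\eta>0$, set
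\[
W_\ell(t)=(t^2-\eta^2t^4)\,u_\ell+\eta t^3u_\ell^\perp .
\]
\end{itemize}

The decision vector $z$ consists of $v\in\R^2$ and the two coefficients of each of the affine functions $A_1,\ldots,A_{L+1}$ and $B_1,\ldots,B_L$ from $\R$ to $\R$. For a small $\delta>0$, the constraints require nonnegativity of the following affine functions of $z$:
\begin{subequations}\label{slack}
\begin{align}
s^\pm_{\ell,j}&=j^2+A_\ell(j)-\delta A_{\ell+1}(\varphi(j))\notag\\
&\qquad\pm\big(B_\ell(j)+W_\ell(j)^Tv\big),\label{slack1}\\
s_{L+1,j}&=j^2+A_{L+1}(mj/3)+\delta f(j)^Tv.\label{slack2}
\end{align}
\end{subequations}
Here $\ell\in\N_{[1,L]}$ and $j\in\N_{[0,m]}$ in \eqref{slack1}, and $j\in\N_{[0,3]}$ in \eqref{slack2}. Thus, $n_z=4L+4$ and $n_c=2L(m+1)+4$.

We shall minimize $A_1(t)$ for $t\in[0,m]$. The functions $A_\ell$ then act as a counter with $L$ digits in base $m$. This part is a deformed product in the sense of \cite{amenta}, and sawtooth folding of a scalar parameter is also used in \cite{li}. Splitting each constraint into a $\pm$ pair resembles the wedge of \cite{klee}.

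The new ingredient is that all pairs share the same two variables $v$. For every value of the counter, each inequality \eqref{slack1} that the counter does not hold tight is an edge of one polygon in $v$, and the last stage drives $v$ around this polygon. The polygon is supplied by the next lemma.

Given digits $k_1,\ldots,k_L\in\N_{[0,m-1]}$, let $p_{\ell,j}$ be the second divided difference of $W_\ell$ at $k_\ell,k_\ell+1,j$, where $j\in\N_{[0,m]}$ and $j\notin\{k_\ell,k_\ell+1\}$.

\begin{lemma}\label{lem:polygon}
If $\eta$ is small enough, then for every choice of digits,
\[
\mathcal P=\{v\in\R^2\mid 1\pm p_{\ell,j}^Tv\ge0\ \text{for all }\ell,j\}
\]
is a bounded polygon whose edges correspond one-to-one to the listed inequalities.
\end{lemma}
\begin{pf}
See Appendix \ref{app:polygon}.
\end{pf}

\subsection{Every constraint is essential in every short interval}

\begin{theorem}\label{thm:scalar}
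Let $L\ge1$, $m\ge3$ and $N=m^L$. There is an mp-QP \eqref{qp} with $n_x=1$, $n_z=4L+4$, $n_c=2L(m+1)+4$, $H=I$ and $S=0$ such that
\begin{enumerate}[(a)]
\item $\kappa=1$ is a GLC, and LICQ holds at every $x\in\R$;
\item every constraint is essential at some point of each interval $\big((i-1)/N,\,i/N\big)$, $i\in\N_{[1,N]}$.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix \ref{app:scalar}.
\end{pf}

By LICQ, at least $n_c-n_z$ constraints of this problem are inactive at each $x$. Nevertheless, solved instances are of little use.

\begin{coro}\label{cor:scalar}
Apply a reliable removal rule to the mp-QP of Theorem \ref{thm:scalar}, and let $\mathcal U$ be the set of $x\in[0,1]$ at which it removes at least one constraint.
\begin{enumerate}[(a)]
\item If the rule uses any number of tests, each of which fires at one of $q$ solved parameter values, then $\mathcal U$ is contained in a set of length at most $3q/N$.
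\item If, for each constraint, the set on which the rule removes it is a union of at most $r$ intervals, then $\mathcal U$ has length at most $2rn_c/N$.
\end{enumerate}
\end{coro}
\begin{pf}
An interval on which some constraint is redundant contains none of the $N$ intervals of Theorem \ref{thm:scalar}(b). Its intersection with $[0,1]$ thus has length at most $2/N$, which gives (b). Moreover, all such intervals through a given point meet $[0,1]$ within the closures of at most three consecutive ones of the $N$ intervals, which gives (a).
\end{pf}

Part (a) applies to all the algorithms of \cite{hou}, and to any refinement of \eqref{hou} that remains convex and fires at $\widehat x$. Part (b) needs no convexity. For example, it applies with $r=2$ to a rule that removes a constraint outside a convex outer approximation of its region of activity; cf. \cite{jost}.

\begin{remark}[Size of the bounds]
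The oscillating mass example of \cite{hou} has $n_z=150$ and $n_c=1350$. For these dimensions, Theorem \ref{thm:lower} gives $T\ge9^{148}/149>10^{139}$. Theorem \ref{thm:scalar} with $L=36$ and $m=17$ gives a slightly smaller problem with one parameter and $N>10^{44}$. These are worst-case statements. Our constraint matrices involve widely separated scales, and we make no claim about that particular plant.
\end{remark}

\begin{remark}[The exponent for one parameter]
For fixed $n_z$, Theorem \ref{thm:scalar} has $N=\Theta(n_c^{n_z/4-1})$. No example with $n_x=1$, $S=0$ and LICQ has property (b) with $N$ of larger order than $n_c^{n_z/2-1}$. Indeed, the path meets the relative interior of each face during a single interval, and there are $O(n_c^{n_z/2})$ faces by the upper bound theorem \cite{mcmullen}. In each of the $N$ intervals, it must meet at least $n_c/n_z$ of them.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
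We have shown that, with unrestricted parameter dimension, removing even one constraint of an mp-QP by convex tests takes between $\Omega(n_c^{n_z-2})$ and $O(n_c^{n_z-1})$ tests in the worst case. Exponentially many solved instances can still be required with one parameter, a unit GLC and LICQ. Hence, a polynomial guarantee for trimming by convex tests needs further assumptions, for instance on the conditioning of the constraints. The exact order of $T(n_c,n_z)$ for $n_z\ge3$ and the exact exponent for a scalar parameter remain open.

\appendix

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, let $n=n_c$, $z=(y,v)\in\R^2$ and $x=(b,c)$. We minimize $\frac12\|z\|^2-c^Tz$ subject to $y+jv\le b_j$, $j\in\N_{[1,n]}$. For $k\in\N_{[1,n]}$, define $x^k=(b^k,c^k)$ by
\[
b^k_j=|j-k|+\varepsilon\big((j-k)^2-n^2[j=k]\big),\qquad c^k=M(1,k),
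\]
where we first choose $\varepsilon>0$ small and then $M$ large.

Let $k<k'\le i$. We claim that constraint $i$ is essential at $(b,c)=(1-t)x^k+tx^{k'}$, where
\[
t=\varepsilon\,\frac{n^2-(i-k)^2}{2(k'-k)}\in(0,1).
\]
For $j>k$, the inequality $|j-k'|\ge j-k'$ and $t=O(\varepsilon)$ give
\[
b_j-b_k\ge(j-k)-2t(k'-k)+\varepsilon(j-k)^2+\varepsilon n^2+O(\varepsilon^2),
\]
with equality if $j\ge k'$. That is,
\[
\rho_j:=\frac{b_j-b_k}{j-k}\ge1+\varepsilon\Big(j-k+\frac{(i-k)^2}{j-k}\Big)+O(\varepsilon^2),
\]
with equality at $j=i$. The term in parentheses is minimized only at $j=i$. Thus, for small $\varepsilon$, $i$ is the unique minimizer of $\rho_j$ over $j>k$.

Let $z$ be the point at which constraints $k$ and $i$ are tight, so that $v=\rho_i>0$. Constraint $j$ reads $(j-k)v\le b_j-b_k$. It is strict for all other $j>k$ by the above, and for $j<k$ because $b_j-b_k=k-j+O(\varepsilon)>0$.

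The vector $c/M=(1,k+t(k'-k))$ is a strictly positive combination of the rows $(1,k)$ and $(1,i)$. For large $M$, so is $c-z$. The claim now follows from Lemma \ref{lem:ess}.

By the mirror argument, $i$ is essential somewhere between $x^k$ and $x^{k'}$ also if $i\le k'<k$. Hence, for $k<k'<k''$, every constraint is essential somewhere in the convex hull of $x^k,x^{k'},x^{k''}$. A test thus fires at no more than two of the $n$ points $x^k$.

\subsection{Proof of Lemma \ref{lem:polygon}}\label{app:polygon}
Fix $\ell$ and write $k=k_\ell$. The second divided differences of $t^2$, $t^3$ and $t^4$ at $k,k+1,j$ are $1$, $j+2k+1$ and
\[
h_j=j^2+(2k+1)j+3k^2+3k+1,
\]
respectively. Thus,
\[
p_{\ell,j}=(1-\eta^2h_j)\,u_\ell+\eta(j+2k+1)\,u_\ell^\perp .
\]
For $i\in\N_{[0,m]}$ with $i\notin\{k,k+1\}$, let $d=u_\ell+\eta(2i+2k+1)u_\ell^\perp$. Then,
\[
d^Tp_{\ell,j}=1+\eta^2\big(C-(j-i)^2\big),
\]
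where $C$ depends only on $i$ and $k$.

As $\eta\to0$, the numbers $-d^Tp_{\ell,j}$ tend to $-1$. For $\ell'\ne\ell$, the numbers $\pm d^Tp_{\ell',j}$ tend to $\pm u_\ell^Tu_{\ell'}<1$. Hence, for small $\eta$, $p_{\ell,i}$ is the only member of the list of all points $\pm p_{\ell',j}$ that maximizes the inner product with $d$. Likewise, $-p_{\ell,i}$ is the only maximizer for $-d$. There are finitely many choices of $\ell$, $i$ and the digits, so one $\eta$ serves for all.

The listed points are therefore distinct vertices of their convex hull. There are $2L(m-1)\ge4$ of them and the hull is centrally symmetric, so it is a polygon with the origin in its interior. The set $\mathcal P$ is its polar, which has one edge for each vertex.

\subsection{Proof of Theorem \ref{thm:scalar}}\label{app:scalar}
Fix $\eta$ as in Lemma \ref{lem:polygon}. When convenient, we index the functions \eqref{slack} by a single index and write $s_i$. Below, ``const'' denotes terms that do not depend on $z$.

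{\em Step 1: an identity for the cost.} For $t\in[0,m]$, let $t_1=t$, $t_{\ell+1}=\varphi(t_\ell)$ for $\ell\le L$, and $\tau=3t_{L+1}/m$. Divide $[0,m]$ into $N$ open intervals of equal length, called cells. On each cell, the digits $k_\ell=\lfloor t_\ell\rfloor$, $\ell\le L$, are constant, $\theta_\ell=t_\ell-k_\ell$ lies in $(0,1)$, and $\tau$ ranges over $(0,3)$.

Take $t$ in a cell such that $\tau$ is not an integer, and let $k=\lfloor\tau\rfloor$ and $\theta=\tau-k$. Define
\begin{align*}
\Sigma_\ell&=\tfrac12\sum_\pm\big((1-\theta_\ell)s^\pm_{\ell,k_\ell}+\theta_\ell s^\pm_{\ell,k_\ell+1}\big),\quad\ell\le L,\\
\Sigma_{L+1}&=(1-\theta)s_{L+1,k}+\theta s_{L+1,k+1}.
\end{align*}
Let $\mathbb E$ be the set of the $4L+2$ constraints that appear here. Since $\varphi$ and $f$ are affine between consecutive integers,
\begin{align*}
\Sigma_\ell&=\text{const}+A_\ell(t_\ell)-\delta A_{\ell+1}(t_{\ell+1}),\\
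\Sigma_{L+1}&=\text{const}+A_{L+1}(t_{L+1})+\delta f(\tau)^Tv.
\end{align*}
Telescoping gives
\begin{equation}\label{identity}
A_1(t)=\text{const}+\sum_{\ell=1}^{L+1}\delta^{\ell-1}\Sigma_\ell-\delta^{L+1}f(\tau)^Tv .
\end{equation}

{\em Step 2: the face defined by $\mathbb E$ at $\delta=0$.} Set $\delta=0$ and impose $s_i=0$ for all $i\in\mathbb E$. These equations determine every $A_\ell$, and say that $-B_\ell$ interpolates $W_\ell(\cdot)^Tv$ at $k_\ell$ and $k_\ell+1$. Their solution set is thus a plane parametrized by $v$, and they are linearly independent. By Newton's interpolation formula, the other functions \eqref{slack} take the following form on this plane:
\begin{align*}
s^\pm_{\ell,j}&=(j-k_\ell)(j-k_\ell-1)\,(1\pm p_{\ell,j}^Tv),\\
s_{L+1,j}&=(j-k)(j-k-1).
\end{align*}
The products of consecutive integers here are positive. Hence, the feasible part of the plane is the polygon $\mathcal P$ of Lemma \ref{lem:polygon}, which depends only on the cell.

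{\em Step 3: a vertex for each cell and constraint.} Fix a cell and a constraint $i_0$. As $\tau$ ranges over the nonintegers of $(0,3)$, $f(\tau)$ points in every direction except three. For all but finitely many $\tau$, it lies in the interior of the normal cone of a vertex of $\mathcal P$. Let $i_1,i_2$ be the two constraints that define this vertex, and let $\mathbb K=\mathbb E\cup\{i_1,i_2\}$.

We can choose such a $\tau$, and hence $t$ in the cell, so that $i_0\in\mathbb K$:
\begin{itemize}
\item If $i_0$ defines an edge of $\mathcal P$, we use an endpoint of that edge.
\item If $i_0$ is $s_{L+1,j}\ge0$, we take $|\tau-j|<1$.
\item Any other $i_0$ belongs to $\mathbb E$ throughout the cell.
\end{itemize}
This choice does not depend on $\delta$.

At $\delta=0$, the $n_z$ constraints of $\mathbb K$ are independent, and their common zero $z_{\mathbb K}$ satisfies all the others strictly. Both facts persist for small $\delta>0$. We can therefore write, uniquely,
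\[
-f(\tau)^Tv=\text{const}+\sum_{i\in\mathbb K}\mu_i(\delta)s_i ,
\]
with coefficients continuous at $\delta=0$. Restricting to the plane of Step 2 shows that $\mu_{i_1}(0)>0$ and $\mu_{i_2}(0)>0$. Substitution in \eqref{identity} yields
\begin{equation}\label{dual}
A_1(t)=\text{const}+\sum_{i\in\mathbb K}\lambda_is_i .
\end{equation}
For $i\in\{i_1,i_2\}$, we have $\lambda_i=\delta^{L+1}\mu_i(\delta)$. For $i\in\mathbb E$, we have $\lambda_i\ge\gamma\delta^L-O(\delta^{L+1})$ with $\gamma>0$ independent of $\delta$. Thus, all $\lambda_i$ are positive for small $\delta>0$. We fix one $\delta$ that serves all $Nn_c$ pairs of a cell and a constraint.

{\em Step 4: passing to the mp-QP.} Write the constraints as $Gz\le w$. Write $A_1(t)=(c_0+tc_1)^Tz$, where $c_0,c_1$ are the unit coordinate vectors of the two coefficients of $A_1$. Then, \eqref{dual} says that $c_0+tc_1+G_{\mathbb K}^T\lambda=0$, which does not involve $w$.

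A linearly dependent set of rows can be tight at a common point only if $w$ lies in a certain proper subspace. Perturb $w$ to avoid these finitely many subspaces, by so little that each of the selected vertices $z_{\mathbb K}=G_{\mathbb K}^{-1}w_{\mathbb K}$ still satisfies its other constraints strictly. Now the active rows are independent at every feasible point.

Consider the cost $\frac12\|z\|^2+M(c_0+tc_1)^Tz$. At each selected $t$, the point $z_{\mathbb K}$ satisfies the stationarity condition with multipliers $M\lambda-G_{\mathbb K}^{-T}z_{\mathbb K}$. For large $M$, these are positive for all $Nn_c$ pairs. By Lemma \ref{lem:ess}, $i_0$ is essential at $t$.

Finally, take $\tilde z=(z+Mc_0)/(Mm)$ as the decision vector and $x=t/m$ as the parameter. Up to a positive factor and terms independent of $\tilde z$, the cost becomes $\frac12\|\tilde z\|^2+xc_1^T\tilde z$, and the constraints do not depend on $x$. This is \eqref{qp} with $H=I$, $F=c_1^T$ and $S=0$. LICQ holds at every $x$, and the cells become the intervals in (b).

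For any subset of the constraints, the optimal solution is the Euclidean projection of $-xc_1$ onto a fixed nonempty polyhedron. Projections are nonexpansive and $\|c_1\|=1$, so $\kappa=1$ is a GLC. This proves (a) and completes the proof.

\end{document}
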